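# CAN CURATION UNDO AI-INDUCED DATA POLLUTION WHEN TRAINING DATA ARE STALE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deployed models are trained on data collected before their release. A recent model of AI adoption and evidence dilution, in which retraining is instantaneous, identifies a curation rate $\mu_c$ above which no polluted equilibrium exists. We determine how far this threshold guarantees recovery when models are released periodically, each trained on a snapshot that is $d$ releases old. For learners that outperform unassisted production when trained on clean evidence, we find the exact worst-case threshold $\mu_d$. Above $\mu_d$, every trajectory recovers. Below it, periodic pollution exists when the release period is long and adoption is slow. We have $\mu_0=\mu_c$, but $\mu_1$ can exceed $\mu_c$ by any factor, although the equilibria do not depend on the lag. It can even be positive when $\mu_c=0$. No longer lag has a threshold above $2\mu_1$. Finally, we construct instances, with curation arbitrarily far above $\mu_c$, in which a single small-scale release makes pollution recur forever. This holds for every later scale path that stays below a prescribed fraction of the scale at which pollution becomes impossible, and the fraction can be arbitrarily close to one.

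## 1 INTRODUCTION

Material produced with AI assistance enters the corpora on which later models are trained, and can degrade them (Shumailov et al., 2024; Alemohammad et al., 2024). Anonymous (2026) models this feedback through two variables: the dilution of the available evidence and the share of production that uses a model. That paper finds a critical curation rate $\mu_c$, above which the clean state is the only equilibrium. Below $\mu_c$, it shows that the timing of scaling can decide whether pollution persists.

Two forces determine $\mu_c$. Curation removes diluted evidence, and diluted evidence yields worse models, which attract fewer users. The second force is at full strength in equilibrium, where the model that sets the adoption share is also the model that pollutes.

Training takes time, however. If work on the next model starts when the current one is released, consecutive models learn from different snapshots. A good model can then attract users whom a poor successor inherits. Equilibrium analysis cannot detect this effect, because a lag leaves every equilibrium unchanged.

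This leads to our question: *How much curation guarantees recovery when models are trained on stale evidence, and can scaling make up for a shortfall?*

**Related work.** The closest work is Anonymous (2026), whose state variables and link functions we adopt. Other dynamical models of AI-induced pollution derive thresholds from equilibria (Wang, 2026) or exhibit oscillations numerically (Nettasinghe & Zhao, 2026). Alternating occupied and empty generations are familiar in population biology (Bulmer, 1977; Lazaryan & Sedaghat, 2017). We know of no earlier curation threshold that accounts for training lag. Appendix A gives details.

**Our contributions.** We consider periodic releases with a lag of $d$ releases. Throughout, a model trained on clean evidence is assumed to be strictly better than unassisted production.

We first give an explicit threshold $\mu_d$ that is exact in the worst case over release periods and adoption speeds (Theorem 1). For $d=0$ it equals $\mu_c$, so with fresh snapshots, uniqueness of the equilibrium can be strengthened to global recovery. For $d\ge1$ this strengthening is false in general, even if $\mu_c$ is multiplied by an arbitrary constant. In fact, pollution can persist when no new user ever adopts a model that is worse than unassisted production.

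We then show that the failure is robust (Theorem 2). Under a slightly stronger condition on curation, and again for long release periods and slow adoption, pollution recurs from an open set of initial states. The result covers all scale paths in a given range at once.

Finally, we construct instances in which one release of lag brings back the race between scale and dilution at curation rates arbitrarily far above $\mu_c$ (Theorem 3). In these instances, a lost race cannot be reversed unless scale rises nearly to the level at which the model matches unassisted production on every training set.

## 2 MODEL

**Adoption, dilution, and quality.** We recall the ingredients from Anonymous (2026). The dilution of the evidence is $z\in[0,1]$, the adoption share is $u\in[0,1]$, and the learner scale is $s\in[0,s_{\max}]$. A model of scale $s$ trained at dilution $y$ has quality $\Phi(s,y)$. The function $\Phi$ is continuous, non-decreasing in $s$, and non-increasing in $y$.

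Quality $q$ creates adoption pressure $A(q)\ge0$ and dilution pressure $\Delta(q)\ge0$. Both functions are continuous, $A$ is non-decreasing, and $\Delta$ is non-increasing. We have $\Delta(q)=0$ exactly when $q\ge q_{\rm hum}$, the quality of unassisted production. This level is called *parity*. Write
$$\bar A_s(y)=A(\Phi(s,y)),\qquad \bar\Delta_s(y)=\Delta(\Phi(s,y)).$$
The adoption strength $\kappa$, abandonment rate $\lambda$, and curation rate $\mu$ are positive.

**Releases and training lag.** Fix a release period $\tau>0$ and an integer lag $d\ge0$. Let $z_k=z(k\tau)$ and $u_k=u(k\tau)$. Generation $k$ has scale $s_k$, is trained on a snapshot of dilution
$$y_k:=z_{k-d},$$
and is in service during $[k\tau,(k+1)\tau)$. On that interval,
$$\boxed{\dot z=u\,\bar\Delta_{s_k}(y_k)(1-z)-\mu z,\qquad \dot u=\kappa\bar A_{s_k}(y_k)(1-u)-\lambda u.}\tag{1}$$
The initial state is $(y_0,\dots,y_d,u_0)\in[0,1]^{d+2}$, with $z(0)=y_d$. A trajectory *recovers* if $z(t)\to0$.

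Replacing $y_k$ by $z(t)$ gives the system of Anonymous (2026). The case $d=0$ has the timing of that paper's experiment, where each generation learns from the current evidence. The case $d=1$ describes a pipeline in which training takes one release period. Curation acts on circulating evidence and does not alter snapshots already taken.

**Assumption 1 (Clean margin at scale $s$).** $\Phi(s,0)>q_{\rm hum}$.

Under this assumption we fix $\zeta\in(0,1)$ with $\Phi(s,\zeta)>q_{\rm hum}$. Then $\bar\Delta_s$ vanishes on $[0,\zeta]$.

**Equilibria.** Define
$$H(\alpha)=\frac{\kappa\alpha}{\lambda+\kappa\alpha},\qquad g_s(y)=\frac{\bar\Delta_s(y)(1-y)}{y},\qquad G(s)=\sup_{0<y\le1}g_s(y),\qquad \rho=e^{-\mu\tau}.$$
Here $H(\alpha)$ is the steady adoption share under pressure $\alpha$. For every $d$ and $\tau$, eq. (1) at fixed scale $s$ has a constant solution with dilution $y>0$ exactly when $H(\bar A_s(y))g_s(y)=\mu$. The critical rate of Anonymous (2026, Theorem 1) is
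$$\mu_c(s)=\sup_{0<y\le1}H(\bar A_s(y))\,g_s(y).\tag{2}$$

The function $H$ depends only on $\kappa/\lambda$. By *sufficiently slow adoption* we mean sufficiently small $\lambda$ with $\kappa/\lambda$ fixed. Slowing adoption therefore changes no equilibrium.

**Canonical links.** The canonical choices in Anonymous (2026) are
$$\Phi(s,y)=1-e^{-s}y,\qquad \Delta(q)=(q_{\rm hum}-q)_+,\tag{3}$$
together with $A(q)=q$. For $q_{\rm hum}\in(0,1)$, put $c=1-q_{\rm hum}$ and $s_{\rm par}=\ln(1/c)$. Assumption 1 then holds at every scale, and $\bar\Delta_s(y)=(e^{-s}y-c)_+$. At scales $s\ge s_{\rm par}$ no model can pollute. For $s<s_{\rm par}$, we have $g_s(y)=(e^{-s}+c-e^{-s}y-c/y)_+$, so
$$G(s)=\big(e^{-s/2}-\sqrt c\big)^2,\quad\text{attained at }y=\sqrt{ce^{s}}.\tag{4}$$

## 3 THEORETICAL RESULTS

We first bound the effect of arbitrary staleness, then find the threshold for each lag, and finally turn to scaling.

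**The boundary case of arbitrarily stale evidence.** In the long run, adoption cannot exceed its level under a cleanly trained model. This suggests the rate
$$\mu_\infty(s):=H(\bar A_s(0))\,G(s).$$

**Proposition 1 (Arbitrary staleness).** *Fix the scale at $s$, and replace $y_k$ in eq. (1) by any measurable $y(t)\in[0,1]$ with $\limsup y(t)\le\limsup z(t)$. If $\mu>\mu_\infty(s)$, the trajectory recovers.*

*Proof.* Let $M=\limsup z(t)$ and $h=H(\bar A_s(0))$. The adoption equation gives $\limsup u\le h$, and hence $\limsup u\bar\Delta_s(y)\le h\bar\Delta_s(M)$. The dilution equation then gives $M\le h\bar\Delta_s(M)/(\mu+h\bar\Delta_s(M))$. If $M>0$, this rearranges to $\mu\le hg_s(M)\le\mu_\infty(s)$, a contradiction. □

**The critical curation rate under lag.** Define
$$\mu_d(s):=\sup_{0<y\le1}H\!\left(\frac{\bar A_s(y)+d\,\bar A_s(0)}{d+1}\right)g_s(y).\tag{5}$$
Compared with eq. (2), the adoption pressure of one polluted model is averaged with that of $d$ clean models.

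**Theorem 1 (Critical curation rate under lag).** *Suppose Assumption 1 holds at scale $s$, and let $d\ge0$.*

*(a) If $\mu>\mu_d(s)$, then every trajectory of eq. (1) recovers, for every release period and every scale path with $s_k\to s$. For a given release period, the same conclusion holds if $\mu>\mu_c(s)+G(s)/(\lambda\tau)$.*

*(b) If $0<\mu<\mu_d(s)$, then for every sufficiently large $\tau$, and all sufficiently slow adoption given $\tau$, eq. (1) with $s_k\equiv s$ has a $(d+1)\tau$-periodic solution with $z>0$ at all times.*

Part (a) covers every non-decreasing scale path, with $s$ its limit. Its second condition shows that slow adoption is necessary in part (b) whenever $\mu>\mu_c$.

The function $H$ is increasing and concave with $H(0)=0$, and $0\le\bar A_s(y)\le\bar A_s(0)$. Hence
$$\mu_c=\mu_0\le\mu_1\le\mu_2\le\cdots\le\mu_\infty,\qquad \mu_d\ge\frac{d}{d+1}\,\mu_\infty.\tag{6}$$
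So Proposition 1 is sharp under Assumption 1, and one release of lag already requires at least half the curation that any staleness could require. In the canonical model with $s<s_{\rm par}$, the sequence $\mu_d$ is strictly increasing, because $\bar A_s$ is strictly decreasing.

The gap between $\mu_0$ and $\mu_1$ is clearest for the links in eq. (3) with
$$A(q)=(q-q_{\rm hum})_+.\tag{7}$$
Now a model below parity attracts no new users. Since $\bar A_s\bar\Delta_s\equiv0$, for $s<s_{\rm par}$ we get
$$\mu_c(s)=0,\qquad \mu_d(s)=H\!\left(\frac{dc}{d+1}\right)\big(e^{-s/2}-\sqrt c\big)^2>0\quad(d\ge1).\tag{8}$$
Adoption pressure below parity is needed for a polluted equilibrium, but under lag it is not needed for persistent pollution.

The proof of Theorem 1 is in Appendix B.2. The output of generation $k$ trains generation $k+d+1$, so the models form $d+1$ interleaved lineages that share one user base. For part (b), we keep one lineage polluted and the others clean. For part (a), we must show that no other trajectory does better, including aperiodic ones. We examine the times when the largest of $d+1$ consecutive snapshots approaches its lower limit. At those times, adoption is dominated by that of the single-polluted-lineage pattern.

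**Robust persistence.** A periodic solution may be unstable. The next theorem gives persistence from open sets of initial states, uniformly over scale paths.

**Theorem 2 (Robust persistence).** *Let $s_{\rm low}\le s_{\rm high}$, and suppose Assumption 1 holds at $s_{\rm low}$. Let the integer $1\le r\le d$ and the level $b\in(0,1)$ satisfy*
$$\mu<H\!\left(\frac{r\bar A_{s_{\rm low}}(1)+(d+1-r)\bar A_{s_{\rm low}}(0)}{d+1}\right)g_{s_{\rm high}}(b).\tag{9}$$
*Take $\tau$ sufficiently large, and then adoption sufficiently slow. For each $S\subseteq\{0,\dots,d\}$ with $1\le|S|\le r$, there is a number $v_S\le H(\bar A_{s_{\rm low}}(0))$ with the following property. If $u_0\ge v_S$ and*
$$y_k\ge b\ \text{ when }k\bmod(d+1)\in S,\qquad y_k\le\rho\ \text{ otherwise}\tag{10}$$
*holds for $k=0,\dots,d$, then eq. (10) holds for all $k\ge0$, under every scale path in $[s_{\rm low},s_{\rm high}]$.*

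At a single scale, eq. (9) holds for a suitable $b$ whenever $\mu<(1-\frac r{d+1})\mu_\infty$. Taking $r=1$ gives robust persistence up to at least $\frac d{d+1}\mu_d$, and up to exactly $\mu_d$ for the link in eq. (7). One polluted snapshot suffices when adoption starts at its clean level. For odd $d$ and $\mu<\mu_\infty/2$, taking $r=(d+1)/2$ gives at least $2^d$ different persistent patterns $S$.

**The race between scale and dilution.** For $d=0$, Theorem 1 shows that the timing of scaling cannot affect recovery once $\mu$ exceeds $\mu_c$ at the final scale. For $d=1$, this conclusion can fail at any multiple of $\mu_c$.

**Theorem 3 (A race with no polluted equilibrium).** *Fix $K\ge1$ and $0<\varepsilon\le1/2$. Use the links in eq. (3), with $d=1$, $\kappa=\lambda$, and either*

*(I) $A(q)=(q-q_{\rm hum})_+$ and any $q_{\rm hum}\in(0,1)$, or*

*(II) the canonical link $A(q)=q$ and $q_{\rm hum}=\varepsilon^2/(25K)$.*

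*Let $s_{\rm high}=(1-\varepsilon)s_{\rm par}$. There are positive $\mu,\tau,\lambda$ and an initial state such that $\mu>K\mu_c(s)$ at every scale $s$, and the following hold.*

1. *If $s_k=s_{\rm high}$ for all $k\ge0$, the trajectory recovers.*
2. *If $s_0=0$, then for every choice of $s_1,s_2,\ldots\in[0,s_{\rm high}]$, we have $z_k\ge(1-q_{\rm hum})^{\varepsilon/2}$ for all odd $k\ge1$.*

The range of scales in item 2 cannot be extended to include $s_{\rm par}$, where $\dot z=-\mu z$. By Theorem 1(a), case (II) also shows that $\mu_1/\mu_c$ is unbounded within the canonical family.

## 4 A WORKED EXAMPLE

The time scales in these results need not be widely separated. Take the links in eqs. (3) and (7), with
$$q_{\rm hum}=0.95,\quad\mu=0.02,\quad\kappa=2,\quad\lambda=0.002,\quad\tau=200,\quad d=1,$$
and any scale path in $[0,1]$. Then $\mu\tau=4$, $\lambda\tau=0.4$, and $\rho<0.02$. Suppose that
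$$y_k\ge0.8,\qquad y_{k+1}\le0.02,\qquad u_k\ge0.96.$$

**The polluted generation.** During generation $k$, we have $u\ge0.96e^{-0.4}>0.64$ and $\bar\Delta\ge0.8/e-0.05>0.24$. Thus $u\bar\Delta>0.15$, and
$$y_{k+2}=z_{k+1}\ge(1-\rho)\frac{0.15}{0.17}>0.8.$$

**The clean generation.** During generation $k+1$, we have $\bar\Delta=0$ and $\kappa\bar A\ge0.06$. Thus $y_{k+3}=z_{k+2}\le\rho<0.02$, and
$$u_{k+2}\ge\frac{0.06}{0.062}\big(1-e^{-12.4}\big)>0.96.$$

The three conditions therefore hold again at $k+2$, and dilution exceeds $0.8$ at every second release forever. By eq. (8), this system has no polluted equilibrium at any positive curation rate. With $d=0$, it recovers from every initial state under every convergent scale path.

## 5 CONCLUSION, LIMITATIONS, AND FUTURE WORK

Under a clean margin, curation above the equilibrium threshold $\mu_c$ guarantees recovery when each release learns from current evidence. With a lag of $d$ releases, the worst-case threshold is $\mu_d$. For $d\ge1$ it is within a factor of two of $\mu_\infty$, which is the rate one would need if adoption did not respond to pollution at all.

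The gap is large only when polluting models attract far fewer users than clean ones. For the canonical links with $q_{\rm hum}=0.95$, $\kappa=\lambda$, and $s=1$, Anonymous (2026) reports $\mu_c\approx0.0681$, while eq. (4) gives $\mu_\infty\approx0.0733$. At those parameters, $8\%$ more curation protects against every lag.

Our threshold is exact over all release periods and adoption speeds. For specified rates, Proposition 2 gives tests for recovery and persistence that nearly agree when $\mu\tau$ is large, but we do not obtain an exact threshold. The lower bounds assume that one model is in service at a time and that it learns from a single snapshot. Overlapping deployments, mixtures of snapshots, and continuous retraining with a delay remain to be analyzed. All results concern the mathematical model, and we make no empirical claim.

## REFERENCES

S. Alemohammad, J. Casco-Rodriguez, L. Luzi, A. I. Humayun, H. Babaei, D. LeJeune, A. Siahkoohi, and R. G. Baraniuk. Self-consuming generative models go MAD. *ICLR*, 2024.

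Anonymous. Can scaling undo AI-induced data pollution? Under review for ICLR 2027, 2026.

Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024. arXiv:2310.00429.

G. Brown, S. Hod, and I. Kalemaj. Performative prediction in a stateful world. *AISTATS*, 2022.

M. G. Bulmer. Periodical insects. *The American Naturalist*, 111:1099–1117, 1977.

M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. *CoLM*, 2024.

N. Lazaryan and H. Sedaghat. Extinction and the Allee effect in an age-structured Ricker population model with inter-stage interaction, 2017. arXiv:1702.02889.

B. Nettasinghe and K. Zhao. Dynamics of human-AI collective knowledge on the web: A scalable model and insights for sustainable growth. *ACM Web Conference*, 2026. arXiv:2601.20099.

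J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 631:755–759, 2024.

H. L. Smith and H. R. Thieme. *Dynamical Systems and Population Persistence*. American Mathematical Society, 2011.

X. Wang. Epidemiology of model collapse: Modeling synthetic data contamination via bilayer SIR dynamics, 2026. arXiv:2606.05168.

## A DETAILED RELATION TO PRIOR WORK

**Adoption–dilution dynamics.** The variables, the link functions, formula (2), and the idea of a race between scale and dilution are due to Anonymous (2026). Persistence there is organized around a polluted equilibrium. We add discrete releases and a training lag, and prove recovery and persistence results that apply when no such equilibrium exists.

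**Recursive training and performative feedback.** Bertrand et al. (2024) and Gerstgrasser et al. (2024) give conditions under which retained real data stabilize recursive training. Perdomo et al. (2020) and Brown et al. (2022) study retraining when the data respond to the deployed model, in the latter case through a population with memory. Our mechanism combines two kinds of memory: snapshots retain pollution, and the user base retains the effect of earlier good models.

**Ecosystem models.** Wang (2026) derives a reproduction number for coupled populations of corpora and models, and uses it to analyze their equilibria. Nettasinghe & Zhao (2026) observe oscillating archive quality in simulations of a five-variable system. Neither model has a training cutoff.

**Dynamical-systems perspective.** Interleaved lineages resemble the year classes of periodical insects (Bulmer, 1977). In a model with an Allee effect, Lazaryan & Sedaghat (2017) obtain solutions that alternate between zero and a positive equilibrium value when the two lineages do not interact. In eq. (1), the clean lineages help the polluted one by raising adoption, so it can survive without a positive equilibrium. Averaging, comparison, and passage to limiting two-sided trajectories are standard tools; see Smith & Thieme (2011) for the last.

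## B PROOFS FOR SECTION 3

We use two comparison facts for scalar linear equations on $[0,1]$. The solution of
$$\dot u=\kappa\alpha(t)(1-u)-\lambda u\tag{11}$$
is non-decreasing in its initial value and in the pressure $\alpha(\cdot)\ge0$. The solution of $\dot z=p(t)(1-z)-\mu z$ is non-decreasing in its initial value and in $p(\cdot)\ge0$.

### B.1 Adoption and Dilution over One Cycle

Given $\alpha_0,\dots,\alpha_d\ge0$, let $\alpha(t)$ equal $\alpha_j$ in every generation congruent to $j$ modulo $d+1$. The time-$(d+1)\tau$ map of eq. (11) is an increasing affine contraction that preserves $[H(\min_j\alpha_j),H(\max_j\alpha_j)]$. Hence eq. (11) has a unique $(d+1)\tau$-periodic solution, which we denote by $V[\alpha_0,\dots,\alpha_d]$. It takes values in that interval and depends continuously on the $\alpha_j$.

**Lemma 1.** *Let $V=V[\alpha_0,\dots,\alpha_d]$, let $\bar V_j$ be its mean over generation $j$, and let $\bar\alpha$ be the mean of the $\alpha_j$. Then*
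$$H(\bar\alpha)=\frac{\sum_j(\lambda+\kappa\alpha_j)\bar V_j}{\sum_j(\lambda+\kappa\alpha_j)}.\tag{12}$$
*Moreover, $|V(t)-H(\bar\alpha)|\le(d+1)\tau(\lambda+\kappa\max_j\alpha_j)$ for all $t$.*

*Proof.* Integrating eq. (11) over a period gives $\sum_j\kappa\alpha_j=\sum_j(\lambda+\kappa\alpha_j)\bar V_j$, which is eq. (12). In particular, $V$ takes the value $H(\bar\alpha)$ somewhere. The bound follows from $|\dot V|\le\lambda+\kappa\max_j\alpha_j$. □

The next lemma identifies the largest adoption share that recurring pollution allows.

**Lemma 2.** *Let $0\le\alpha\le\beta$, and let $U=V[\alpha,\beta,\dots,\beta]$, with $d$ copies of $\beta$.*

*(i) $U$ is non-increasing on $[0,\tau]$, and its mean there is at most*
$$\min\left\{H\!\left(\frac{\alpha+d\beta}{d+1}\right),\ H(\alpha)+\frac1{\lambda\tau}\right\}.$$

*(ii) Let $u:\mathbb R\to[0,1]$ solve eq. (11) with a pressure that is constant in each generation and always at most $\beta$. Suppose that among any $d+1$ consecutive generations, at least one has pressure at most $\alpha$. Then $u(j\tau)\le U(0)$ for all $j\in\mathbb Z$.*

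*Proof.* (i) If $d=0$, then $U\equiv H(\alpha)$ and the claim is immediate. Let $d\ge1$. On $[0,\tau]$, $U$ relaxes exponentially toward $H(\alpha)$ from above, so it is non-increasing and convex. On $[\tau,(d+1)\tau]$, it relaxes toward $H(\beta)$ from below, so it is concave.

Both pieces have endpoint values $U(0)$ and $U(\tau)$. The mean of the convex piece is therefore at most $(U(0)+U(\tau))/2$, and the mean of the concave piece is at least this number. By eq. (12), $H((\alpha+d\beta)/(d+1))$ is a weighted average of these two means, so it is at least the first. The other bound follows from $U(t)-H(\alpha)\le e^{-\lambda t}$ on $[0,\tau]$.

(ii) Let $\varphi_\alpha\le\varphi_\beta$ be the time-$\tau$ maps for the constant pressures $\alpha$ and $\beta$. Put $u^*=\sup_j u(j\tau)$. Since $u(j\tau)\le\varphi_\beta^n(1)$ for every $n$, we have $u^*\le H(\beta)$, and hence $\varphi_\alpha(u^*)\le H(\beta)$. The map $\varphi_\beta$ preserves $[0,H(\beta)]$ and satisfies $\varphi_\beta(x)\ge x$ there.

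For each $j$, some generation $j-1-i$ with $0\le i\le d$ has pressure at most $\alpha$. Therefore
$$u(j\tau)\le\varphi_\beta^{\,i}(\varphi_\alpha(u^*))\le\varphi_\beta^{\,d}(\varphi_\alpha(u^*)).$$
Taking the supremum gives $u^*\le(\varphi_\beta^{\,d}\circ\varphi_\alpha)(u^*)$. This composition is an affine contraction with fixed point $U(0)$, so $u^*\le U(0)$. □

For $w,D\ge0$, put $E(w,D)=wD/(\mu+wD)$. For $y\in(0,1]$, clearing denominators shows that
$$E(w,\bar\Delta_s(y))-y\quad\text{has the same sign as}\quad wg_s(y)-\mu.\tag{13}$$

**Lemma 3.** *Let $\dot z=u(t)D(1-z)-\mu z$ on $[0,\tau]$, with $z(0)\in[0,1]$ and $u\ge0$. Then $z(\tau)<1$, and $z(\tau)$ is an affine function of $z(0)$ with slope in $(0,\rho]$. Moreover:*

*(i) If $u\ge w$, then $z(\tau)\ge(1-\rho)E(w,D)$.*

*(ii) If $u$ is non-increasing with mean at most $w$, then $z(\tau)\le\theta z(0)+(1-\theta)E(w,D)$, where $\theta=e^{-(\mu+wD)\tau}$.*

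*Proof.* With $I(t)=\int_t^\tau(\mu+Du(t'))\,dt'$, variation of constants gives
$$1-z(\tau)=(1-z(0))e^{-I(0)}+\mu\int_0^\tau e^{-I(t)}\,dt.$$
This proves the first two claims. For $u\equiv w$, the formula gives $z(\tau)=\theta z(0)+(1-\theta)E(w,D)$. In case (i), $I(t)\ge(\mu+wD)(\tau-t)$, so $z(\tau)$ is at least this value, and $\theta\le\rho$. In case (ii), the mean of $u$ over each $[t,\tau]$ is at most $w$. Hence $I(t)\le(\mu+wD)(\tau-t)$, and $z(\tau)$ is at most this value. □

### B.2 Proof of Theorem 1

We drop the subscript $s$. For $y\in(0,1]$, define two periodic adoption profiles:
$$U_y^+=V[\bar A(y),\bar A(0),\dots,\bar A(0)],\qquad U_y^-=V[\bar A(y),\bar A(y\rho),\dots,\bar A(y\rho^d)].$$
Let $z^\pm$ solve
$$\dot z^\pm=U_y^\pm(t)\,\bar\Delta(y)(1-z^\pm)-\mu z^\pm,\qquad z^+(0)=y,\quad z^-(0)=y\rho^d,$$
and put $F^\pm(y)=z^\pm(\tau)$. Both functions are continuous. They give tests for specified values of $\kappa$, $\lambda$, and $\tau$.

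**Proposition 2 (Scalar tests).** *Suppose Assumption 1 holds at $s$.*

*(a) If $F^+(y)<y$ for all $y\in(0,1]$, then every trajectory with $s_k\to s$ recovers.*

*(b) If $\rho\le\zeta$ and $F^-(y)\ge y$ for some $y\in(0,1]$, then the system with $s_k\equiv s$ has a $(d+1)\tau$-periodic solution with $z>0$.*

*(c) For all $y\in(0,1]$,*
$$0\le F^+(y)-F^-(y)\le\rho+\frac{\kappa\bar\Delta(1)}{\lambda\mu}\big(\bar A(0)-\bar A(\rho)\big).$$

*Proof.* (a) Let $W_k=\max\{z_{k-d},\dots,z_k\}$ and $m=\liminf_kW_k$. Suppose for a contradiction that $m>0$.

*Step 1: a limiting trajectory.* Choose $k_n\to\infty$ with $W_{k_n}\to m$. The states $x_k=(z_{k-d},\dots,z_k,u_k)$ lie in a compact cube. After passing to a diagonal subsequence, $x_{k_n+j}$ converges for every $j\in\mathbb Z$. The map $(s_k,x_k)\mapsto x_{k+1}$ is continuous, so the limits form a two-sided trajectory at the constant scale $s$. In Steps 2 and 3, our notation refers to this trajectory. It satisfies
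$$W_0=m,\qquad W_j\ge m\quad\text{for all }j\in\mathbb Z.\tag{14}$$

*Step 2: if $W_j\le m$, then $z_{j+1}<m$.* Put $y=y_j$. Both $y$ and $z_j$ are at most $m$. If $y=0$, then $z_{j+1}=\rho z_j<m$, so assume $y>0$.

Any $d+1$ consecutive generations $i,\dots,i+d$ use the snapshots $z_{i-d},\dots,z_i$. By eq. (14), one of these is at least $m\ge y$, so that generation has pressure at most $\bar A(y)$. Lemma 2(ii), with $\alpha=\bar A(y)$ and $\beta=\bar A(0)$, gives $u_j\le U_y^+(0)$. Generation $j$ has pressure exactly $\bar A(y)$, and hence
$$u(j\tau+t)\le U_y^+(t)\qquad(0\le t\le\tau).$$
By comparison, $z_{j+1}$ is at most the value reached from initial dilution $m$ under adoption $U_y^+$. The slope bound in Lemma 3 now gives
$$z_{j+1}\le F^+(y)+\rho(m-y)<y+(m-y)=m.$$

*Step 3: the contradiction.* The conclusion of Step 2 implies $W_{j+1}\le m$. We can therefore apply it for $j=0,\dots,d$ in turn, obtaining $z_1,\dots,z_{d+1}<m$. Thus $W_{d+1}<m$, contradicting eq. (14).

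*Step 4: recovery.* We have shown that $\liminf W_k=0$ on the original trajectory. Since $s_k\to s$ and $\Phi(s,\zeta)>q_{\rm hum}$, there is $k_0$ such that $\bar\Delta_{s_k}$ vanishes on $[0,\zeta]$ for all $k\ge k_0$. Choose $k\ge k_0$ with $W_k\le\zeta$. By induction, every later snapshot is at most $\zeta$, and $\dot z=-\mu z$ from time $k\tau$ onward.

(b) Lemma 3 gives $F^-(1)<1$. By the intermediate value theorem, $F^-(y)=y$ for some $y>0$. Start from $y_j=y\rho^j$ for $0\le j\le d$ and $u_0=U_y^-(0)$. Then $u=U_y^-$ on $[0,(d+1)\tau]$ and $z_1=F^-(y)=y$.

Generations $1,\dots,d$ use snapshots of dilution at most $\rho\le\zeta$, so they create no dilution. Hence $y_{d+1+j}=z_{j+1}=y\rho^j$ for $0\le j\le d$. The whole state thus returns to its initial value after $d+1$ generations. Positivity follows from $z(0)>0$ and $\dot z\ge-\mu z$.

(c) Let $\omega=\bar A(0)-\bar A(\rho)$. The pressures $\alpha^\pm(t)$ that define $U_y^\pm$ satisfy $0\le\alpha^+-\alpha^-\le\omega$. The periodic function $\delta=U_y^+-U_y^-$ obeys
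$$\dot\delta=\kappa(\alpha^+-\alpha^-)(1-U_y^+)-(\lambda+\kappa\alpha^-)\delta,$$
so $0\le\delta\le\kappa\omega/\lambda$. The difference $\eta=z^+-z^-$ obeys
$$\dot\eta=\delta\,\bar\Delta(y)(1-z^+)-\big(\mu+U_y^-\bar\Delta(y)\big)\eta,\qquad 0\le\eta(0)\le1.$$
Hence $0\le\eta(\tau)\le\rho+\kappa\omega\bar\Delta(1)/(\lambda\mu)$. □

*Proof of Theorem 1.* (a) Fix $y\in(0,1]$, and let $w$ be the mean of $U_y^+$ on $[0,\tau]$. Lemma 2(i) gives
$$w\,g(y)\le\min\{\mu_d,\ \mu_c+G/(\lambda\tau)\}<\mu.$$
By eq. (13), $E(w,\bar\Delta(y))<y$. Since $U_y^+$ is non-increasing on $[0,\tau]$, Lemma 3(ii) gives $F^+(y)<y$. Proposition 2(a) completes the proof.

(b) Since $\mu<\mu_d$, we can choose $y\in(0,1)$ and $w>0$ with
$$w<H\!\left(\frac{\bar A(y)+d\bar A(0)}{d+1}\right),\qquad w\,g(y)>\mu.$$
By eq. (13) and continuity of $\bar A$, every sufficiently large $\tau$ satisfies
$$\rho\le\zeta,\qquad(1-\rho)E(w,\bar\Delta(y))>y,\qquad H\Big(\frac1{d+1}\sum_{j=0}^d\bar A(y\rho^j)\Big)>w.$$
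These conditions are unaffected by slowing adoption. Fix such a $\tau$. By Lemma 1, $U_y^-\ge w$ for all sufficiently slow adoption. Lemma 3(i) then gives $F^-(y)>y$, and Proposition 2(b) applies. □

### B.3 Proof of Theorem 2

*Proof.* Write $\bar A=\bar A_{s_{\rm low}}$ and $D=\bar\Delta_{s_{\rm high}}(b)$, and take $\zeta$ for the scale $s_{\rm low}$. Choose $w$ strictly below the factor $H(\cdot)$ in eq. (9), with $wg_{s_{\rm high}}(b)>\mu$. By eq. (13), $E(w,D)>b$. Every sufficiently large $\tau$ therefore satisfies
$$\rho\le\zeta,\qquad(1-\rho)E(w,D)\ge b,\qquad H\!\left(\frac{r\bar A(1)+(d+1-r)\bar A(\rho)}{d+1}\right)>w.$$

Fix such a $\tau$. For each $S$, let $V_S=V[\alpha_0,\dots,\alpha_d]$, where $\alpha_j=\bar A(1)$ for $j\in S$ and $\alpha_j=\bar A(\rho)$ otherwise. Since $|S|\le r$ and $\bar A(1)\le\bar A(\rho)$, Lemma 1 shows that $V_S\ge w$ for all these sets $S$ once adoption is sufficiently slow. Put $v_S=V_S(0)$, which is at most $H(\bar A(0))$.

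Suppose $u_0\ge v_S$ and eq. (10) holds for $k=0,\dots,d$. For any scales in the given range, generation $j\in\{0,\dots,d\}$ has pressure at least $\alpha_j$. Hence $u\ge V_S\ge w$ on $[0,(d+1)\tau]$, and $u_{d+1}\ge v_S$.

If $j\in S$, then
$$\bar\Delta_{s_j}(y_j)\ge D,\tag{15}$$
so Lemma 3(i) gives $y_{j+d+1}=z_{j+1}\ge(1-\rho)E(w,D)\ge b$.

If $j\notin S$, then $\bar\Delta_{s_j}(y_j)\le\bar\Delta_{s_{\rm low}}(\rho)=0$, so $y_{j+d+1}=\rho z_j\le\rho$.

The hypotheses thus hold again after $d+1$ generations, and induction completes the proof. □

**Remark 1.** For $j\in S$, the hypothesis $y_j\ge b$ was used only to obtain eq. (15). For the initial snapshots it may therefore be replaced by eq. (15), in which case eq. (10) holds for all $k\ge d+1$.

### B.4 Proof of Theorem 3

*Proof.* We apply Theorem 2 with $d=r=1$, $S=\{0\}$, $s_{\rm low}=0$, and $b=c^{\varepsilon/2}$. Since $\kappa=\lambda$, we have $H(\alpha)=\alpha/(1+\alpha)$. Since $e^{-s_{\rm high}}=c^{1-\varepsilon}$, eq. (4) gives
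$$g_{s_{\rm high}}(b)=G(s_{\rm high})=c\big(c^{-\varepsilon/2}-1\big)^2,\qquad D=\bar\Delta_{s_{\rm high}}(b)=c^{1-\varepsilon/2}-c.$$

**The curation rate in case (I).** Here $\mu_c(s)=0$ for all $s$, while $\bar A_0(0)=c$ and $\bar A_0(1)=0$. Any positive $\mu<H(c/2)G(s_{\rm high})$ satisfies eq. (9) and exceeds $K\mu_c(s)$.

**The curation rate in case (II).** Write $q=q_{\rm hum}$, so that $c=1-q\ge1/2$. Choose
$$\mu=\varepsilon^2q^2/25=Kq^3.$$
Whenever $g_s(y)>0$, we have $\bar A_s(y)=1-e^{-s}y<q$. Also $G(s)\le G(0)=(1-\sqrt c)^2\le q^2$. Hence $\mu_c(s)\le H(q)q^2<q^3$, so $\mu>K\mu_c(s)$ at every scale.

Next, $\bar A_0(0)=1$, $\bar A_0(1)=0$, and $c^{-\varepsilon/2}-1\ge\frac\varepsilon2\ln(1/c)\ge\varepsilon q/2$. The right side of eq. (9) is therefore
$$H(1/2)\,G(s_{\rm high})\ge\frac13\cdot\frac12\cdot\frac{\varepsilon^2q^2}4=\frac{\varepsilon^2q^2}{24}>\mu.$$

**The two histories.** In either case, choose $\tau$ and $\lambda$ as in Theorem 2, and start from
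$$y_0=c^\varepsilon,\qquad y_1=\rho c^\varepsilon,\qquad u_0=H(\bar A_0(0)).$$

At scale $s_{\rm high}$, the function $\bar\Delta_{s_{\rm high}}(y)=(c^{1-\varepsilon}y-c)_+$ vanishes on $[0,c^\varepsilon]$. If this scale is used throughout, then by induction every snapshot lies in that interval and $\dot z=-\mu z$. This proves item 1.

If instead $s_0=0$, then $\varepsilon\le1-\varepsilon/2$ gives
$$\bar\Delta_0(y_0)=c^\varepsilon-c\ge c^{1-\varepsilon/2}-c=D.$$
We also have $y_1\le\rho$ and $u_0\ge v_S$. By Remark 1, $y_k\ge b$ for every even $k\ge2$, whichever scales in $[0,s_{\rm high}]$ are used later. Since $y_k=z_{k-1}$, this proves item 2. □
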